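\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Augmented ICODEs: Exact Contracting Models of Stable Systems and the Number of States They Need}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural ODEs with external inputs, such as Input Concomitant Neural ODEs (ICODEs), are certified stable by a contraction metric that does not depend on the input. This test is only sufficient, and it rejects some stable systems already in dimension two. We prove that it becomes necessary and sufficient once the state is padded with extra coordinates, and we determine the worst-case number of these coordinates up to a factor that tends to two. Every smooth, incrementally exponentially stable system with $n$ states and inputs in a compact set is reproduced exactly by a globally contracting system with $n(n+1)/2$ extra states. Conversely, a stable bilinear system requires $\lfloor n^2/4\rfloor$ extra states. A quadratic lower bound persists with a single scalar input and with nonlinear encoders and decoders. We also show that, for initial states in a bounded set, a \emph{constant} metric suffices and certifies any rate below the true one, with polynomially many extra states. All constructions are time invariant and preserve affine dependence on the input.
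\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
A stability constraint imposed during training may exclude the very plant that one wants to learn. This paper shows that the remedy is a larger state. If the plant forgets its initial condition exponentially, then a model with finitely many extra states can match it under every admissible input, including discontinuous ones, while passing the simplest contraction test. The number of states does not grow with the required accuracy or the prediction horizon. For some plants, wider or deeper networks are no substitute for these states. The results describe what a model class can represent, and they do not guarantee that training finds the model.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{learned} model of a driven system is useful for long predictions only if it forgets errors in its initial state, whatever the input. The usual guarantee is contraction \cite{LS}: a Riemannian metric in which all infinitesimal displacements shrink. Li, Mei, Yu, Bai and Li \cite{ICODE} introduced ICODEs, which are neural ODEs affine in the input, and gave two such tests. Their Theorem~1 asks for one metric $M(x)$ that works for all inputs. Their Corollary~1 is the case $M=I$, known as the Demidovich condition \cite{PPWN}. They propose general models $\dot x=f(x,u)$ with guaranteed contraction as the next step. This raises the question of which systems such models can represent.

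In the original state space, some stable systems are excluded. If a point is an equilibrium for every input value, the metric at that point is a common quadratic Lyapunov function for all the linearizations, and stable switched linear systems need not have one \cite{DM}. We show that this obstruction is removed by zero padding, the device of Augmented Neural ODEs (ANODEs) \cite{ANODE}. In \cite{ICODE}, ANODEs serve as a baseline, and extra states are judged to be often unnecessary when the physical state is known. Once a contraction certificate is required, they are in general necessary, and they are always sufficient.

\textbf{The main contributions are as follows}: 1) A system is incrementally exponentially stable if and only if it has an exact contracting augmentation, and $n(n+1)/2$ extra states always suffice (Theorem~\ref{thm:upper}). 2) The order $n^2$ is optimal. With fewer than $\lfloor n^2/4\rfloor$ states, a contracting model can match the sensitivities of a certain stable system only at the price of a diverging overshoot bound (Theorem~\ref{thm:lower}). 3) The Demidovich condition has a converse. On any bounded set of initial states, every incrementally exponentially stable system is reproduced exactly by a finite-dimensional system that contracts in a constant metric, with an arbitrarily small loss of rate (Theorem~\ref{thm:flat}). 4) This gives a complete class of contracting models, and certified neural approximations whose state dimension is independent of the accuracy (Corollary~\ref{cor:learn}).

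\subsection*{Related Work}
\textbf{Converse Contraction Theorems}: Converse theorems with quadratic metrics are known for autonomous systems and for a fixed time-varying system \cite{LS,AJP,YM}. Applied to a driven system, they give a different metric for each input signal. Certificates that are uniform in the input exist if one allows general incremental Lyapunov functions \cite{Angeli}. Finsler metrics and non-Euclidean norms also enlarge the class of certificates \cite{FS,WD,DJB}. Here the certificate stays quadratic and the state is enlarged. Dynamic extension has been used to ease metric conditions in observer design \cite{SP}.

\textbf{Quadratic Certificates with Memory}: The closest precedent concerns discrete-time switched linear systems, for which quadratic functions of the state that depend on finitely many past modes are a complete class of certificates \cite{BF,LD}. Several standard classes of Lyapunov functions for switched systems have unbounded complexity even for $n=2$ \cite{MBC,AJ}. Theorem~\ref{thm:upper} treats nonlinear systems, and its state count depends on $n$ alone. Its ingredients come from Kalman filtering: the inverse covariance serves as a metric \cite{BS}, and covariance recursions contract the affine-invariant metric \cite{Bougerol}. The use of the Borsuk--Ulam theorem to bound a number of continuous parameters is familiar from \cite{DHM}. We know of no earlier superlinear lower bound on the dimension of contracting models.

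\textbf{Expressivity of Stable Models}: Contracting model classes such as \cite{RWM} are widely used in identification. Stable filters with a nonlinear readout \cite{BC} and contracting recurrent networks \cite{AOR} approximate all fading-memory operators, with a dimension that depends on the accuracy. Stable systems can also be simulated on an infinite horizon by networks that carry no contraction certificate \cite{HR}. Exponential input forgetting characterizes exact realizability by contractive state-affine systems when infinite-dimensional state spaces are allowed \cite{Shape}. The models constructed below are at once exact, finite dimensional and certified.

\section{Augmented Neural ODEs with External Input}
Let $U\subset\R^m$ be compact. An \emph{input} is a measurable function $u\colon[0,\infty)\to U$. Consider
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\R^n,
\end{equation}
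with solution $\phi_t^u(x_0)$ and Jacobian $J=\partial f/\partial x$. All vector fields are $C^\infty$. We call \eqref{eq:sys} an \emph{ICODE} if $f(x,u)=f_0(x)+\sum_j g_j(x)u_j$, whether or not $f_0$ and $g_j$ are given by networks. Norms are Euclidean unless indicated, and $\mu(A):=\lambda_{\max}((A+A^\top)/2)$.

System \eqref{eq:sys} is \emph{incrementally stable with rate} $a>0$ if it is forward complete and, for every $R>0$, there is $C\ge1$ such that
\begin{equation}\label{eq:ies}
\|D\phi_t^u(x_0)\|\le Ce^{-at}
\end{equation}
for all $|x_0|\le R$, all $t\ge0$ and all inputs. Equivalently, $|\phi_t^u(x_0)-\phi_t^u(x_0')|\le Ce^{-at}|x_0-x_0'|$ on that ball.

A system $\dot z=F(z,u)$ on $\R^N$, with solution $\psi_t^u$, is \emph{contracting with rate} $c>0$ if there is a smooth metric $M(z)\succeq m_0I$, $m_0>0$, such that
\begin{equation}\label{eq:con}
\dot M+\frac{\partial F}{\partial z}^{\!\top}M+M\frac{\partial F}{\partial z}\preceq-2cM
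\quad\text{on }\R^N\times U.
\end{equation}
Here $\dot M$ is the derivative of $M$ along $F$. This is the condition of \cite[Theorem~1]{ICODE}. If $M$ is constant, a linear change of coordinates turns it into $\mu(\partial F/\partial z)\le-c$, the condition of \cite[Corollary~1]{ICODE}.

An \emph{augmentation of \eqref{eq:sys} on} $X_0\subset\R^n$ \emph{with $p$ extra states} is a system on $\R^{n+p}$ with the following property. For every $x_0\in X_0$ and every input, the first $n$ coordinates of $\psi_t^u(x_0,0)$ solve \eqref{eq:sys} for all $t\ge0$.

\begin{lem}\label{lem:basic}
(a) If \eqref{eq:sys} is incrementally stable, there is $R_*$ such that $|\phi_t^u(x_0)|\le R_*+CRe^{-at}$ for every $R$, all $|x_0|\le R$ and all inputs, with $C$ as in \eqref{eq:ies}.

(b) A system that is contracting with rate $c$ is incrementally stable with rate $c$. So is a system that has, on every ball, an augmentation contracting with rate $c$.
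\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:basic}]
(a) Differentiating $s\mapsto\phi_{t-s}^{u(s+\cdot)}(0)$ gives
\[
\phi_t^u(0)=\int_0^tD\phi_{t-s}^{u(s+\cdot)}(0)\,f(0,u(s))\,ds,
\]
which is bounded uniformly in $t$ and $u$. Now compare $\phi_t^u(x_0)$ with $\phi_t^u(0)$.

(b) The Riemannian distance $V(z)$ from $0$ to $z$ is at least $\sqrt{m_0}|z|$. Transporting a minimizing geodesic by the flow for a short time gives $D^+V\le-cV+\max_U|M(0)^{1/2}F(0,u)|$ along solutions. Hence solutions are bounded and exist for all $t\ge0$. By \eqref{eq:con}, $\|D\psi_t^u(z_0)\|^2\le e^{-2ct}\|M(z_0)\|/m_0$. The last claim follows by projection.
\end{IEEEproof}

\section{Contraction with $n(n+1)/2$ Extra States}
We append a positive definite matrix $W$ to the state:
\begin{equation}\label{eq:lift}
\begin{aligned}
\dot x&=f(x,u),\\
\dot W&=J(x,u)W+WJ(x,u)^\top+I.
\end{aligned}
\end{equation}
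In the coordinates $(x,\log W)$ this is a smooth system on $\R^{n+p}$ with $p=n(n+1)/2$. Zero padding means $W(0)=I$. If \eqref{eq:sys} is an ICODE, so is \eqref{eq:lift}.

\begin{thm}\label{thm:upper}
The following are equivalent: (i) system \eqref{eq:sys} is incrementally stable with some rate; (ii) it has a contracting augmentation on $\R^n$; (iii) system \eqref{eq:lift} is contracting.
\end{thm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:basic} gives (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Assume (i).

\emph{Step 1: A compact attracting set.} Let $\Phi(t,s)$ be the transition matrix of $J(x(t),u(t))$. For $t\ge t_1\ge0$,
\[
W(t)=\Phi(t,t_1)W(t_1)\Phi(t,t_1)^\top+\int_{t_1}^t\Phi(t,s)\Phi(t,s)^\top ds.
\]
Fix a compact set of initial conditions in $\R^{n+p}$. By this formula and Lemma~\ref{lem:basic}, the solutions stay in a compact set on bounded time intervals, uniformly in $u$. After a uniform time $t_1$, $x$ stays in the ball of radius $R_*+1$. Let $C$ be the constant in \eqref{eq:ies} for this ball, and let $L>0$ bound $\|J\|$ on it. For $t\ge s\ge t_1$, the singular values of $\Phi(t,s)$ lie between $e^{-L(t-s)}$ and $Ce^{-a(t-s)}$. After a further uniform time, therefore,
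\[
(4L)^{-1}I\preceq W(t)\preceq(C^2/a)I.
\]
Thus one compact set absorbs every compact set in finite time, uniformly in $u$.

Let $\mathcal A$ be the closure of the set reachable from this absorbing set. It is compact and forward invariant. Solutions from a compact set enter $\mathcal A$ in uniformly bounded time. Until then, by Gronwall's inequality, their distance to $\mathcal A$ grows at most by a constant factor. So $\mathcal A$ is globally asymptotically stable, uniformly over inputs.

For a compact invariant set with this property, the converse Lyapunov theorem of \cite{LSW} provides a smooth proper function $V\ge0$ that vanishes exactly on $\mathcal A$ and satisfies $\max_{u\in U}\dot V<0$ outside $\mathcal A$.

\emph{Step 2: A metric that contracts on $\{V\le2\}$.} A tangent vector $(v,E)$ at $(x,W)$ evolves by
\[
\dot v=Jv,\qquad \dot E=JE+EJ^\top+G,
\]
where $G=J_vW+WJ_v^\top$ and $J_v$ is the derivative of $J$ in the direction $v$. Put
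\[
\alpha^2=v^\top W^{-1}v,\quad \beta^2=\tr\big((W^{-1}E)^2\big),\quad g=\alpha^2+\epsilon^2\beta^2.
\]
Up to the weight $\epsilon$, $g$ is the Fisher--Rao metric on Gaussians with mean $x$ and covariance $W$. From $\frac{d}{dt}W^{-1}=-W^{-1}J-J^\top W^{-1}-W^{-2}$ we obtain $\frac{d}{dt}\alpha^2=-|W^{-1}v|^2$. For $Y=W^{-1}E$ we obtain
\[
\dot Y=YJ^\top-J^\top Y-W^{-1}Y+W^{-1}G.
\]
The commutator does not contribute to $\frac{d}{dt}\tr Y^2$. With $\tilde E=W^{-1/2}EW^{-1/2}$, so that $\beta^2=\tr\tilde E^2$, this gives
\[
\tfrac{d}{dt}\beta^2=-2\tr(W^{-1}\tilde E^2)+2\tr(YW^{-1}G).
\]
On the compact set $\{V\le2\}$ we have $W\preceq\Omega I$ and $|\tr(YW^{-1}G)|\le H\alpha\beta$ for some constants $\Omega,H>0$. Choose $\epsilon=1/(2\Omega H)$ and $c=1/(4\Omega)$. On this set,
\[
\dot g\le-g/\Omega+2\epsilon^2H\alpha\beta\le-g/\Omega+\epsilon Hg=-2cg.
\]

\emph{Step 3: A global metric.} Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1]$, and let $M$ be the matrix of $e^{\chi(V)}g$. Then
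\[
\tfrac{d}{dt}\big(e^{\chi(V)}g\big)=e^{\chi(V)}\big(\dot g+\chi'(V)\dot Vg\big),
\]
so \eqref{eq:con} holds on $\{V\le2\}$. On each compact shell $\{j\le V\le j+1\}$, $j\ge2$, the ratio $\dot g/g$ is bounded, $\dot V$ is at most a negative constant, and $g$ dominates a positive multiple of the Euclidean metric. Taking $\chi'$ and $\chi$ large enough on each interval $[j,j+1]$ gives \eqref{eq:con} and $M\succeq m_0I$ everywhere.
\end{IEEEproof}

\section{Quadratically Many States Are Necessary}
For the lower bound we allow more general models. A \emph{latent model} is a contracting system on $\R^N$ together with a $C^1$ encoder $\iota\colon\R^n\to\R^N$ and a $C^1$ decoder $h\colon\R^N\to\R^n$. Its prediction is $\hat\phi_t^u=h\circ\psi_t^u\circ\iota$, and its \emph{sensitivity error} is
\[
\Delta=\sup_{t,u}\|D\hat\phi_t^u(0)-D\phi_t^u(0)\|.
\]
A model that is exact near the origin has $\Delta=0$. Put
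\begin{align*}
\kappa_0&=\|M(\iota(0))^{1/2}D\iota(0)\|,\\
\kappa_1&=\sup_z\|Dh(z)M(z)^{-1/2}\|,
\end{align*}
where $z$ ranges over the states reachable from $\iota(0)$. The \emph{certified overshoot} $\kappa=\kappa_0\kappa_1$ is finite by Lemma~\ref{lem:basic}. It is the constant in the bound $\|D\hat\phi_t^u(0)\|\le\kappa e^{-ct}$ that the metric provides.

\begin{thm}\label{thm:lower}
(a) For each $n\ge2$ there are an incrementally stable bilinear ICODE on $\R^n$ and constants $c_1,c_2>0$ such that every latent model with $N<\lfloor n^2/4\rfloor$ satisfies
\begin{equation}\label{eq:trade}
\Delta\ge c_1(1+\kappa)^{-c_2}>0.
\end{equation}
Every contracting augmentation of this ICODE on a neighborhood of the origin has $p\ge\lfloor n^2/4\rfloor$.

(b) For each $n\ge3$ there is an incrementally stable ICODE on $\R^n$ with one scalar additive input for which a bound \eqref{eq:trade} holds whenever $N<\lfloor(n-1)^2/4\rfloor$.
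\end{thm}

The idea is that a model with few states must reach the same state under two different inputs. One ellipsoid, the unit ball of the metric there, must then serve both histories. We arrange that this costs a fixed factor in $k$-dimensional volume, and we repeat.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: The systems.} Let $d=n$ in (a) and $d=n-1$ in (b). Put $k=\lfloor d/2\rfloor$ and $l=d-k$, so $kl=\lfloor d^2/4\rfloor$. For $S\in\R^{l\times k}$ and $Q\in\R^{k\times l}$, define
\[
A_S=\begin{bmatrix}0&0\\S&-I\end{bmatrix},\qquad
B_Q=\begin{bmatrix}-I&Q\\0&0\end{bmatrix}.
\]
Write $|\cdot|_1$ for the sum of the absolute values of the entries. Let $H_1,\dots,H_q$, $q=4kl$, be the matrices $A_S$ and $B_Q$ for which $S$ or $Q$ has exactly one nonzero entry, equal to $\pm1$. Their convex hull $\mathcal H$ contains $A_S$ and $B_Q$ whenever $|S|_1,|Q|_1\le1$. In each row of a matrix in $\mathcal H$, the diagonal entry plus the absolute values of the other entries is at most zero. Hence linear flows with coefficients in $\mathcal H$ do not increase the $\ell_\infty$ norm.

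For (a), let $U$ be the probability simplex in $\R^q$ and take
\begin{equation}\label{eq:exa}
\dot x=-\epsilon x+\sum_{i=1}^qu_iH_ix.
\end{equation}
For (b), choose a smooth Lipschitz map $H\colon\R\to\mathcal H$ with $H(i/q)=H_i$, let $U=[-1,1]$, and take
\begin{equation}\label{eq:exb}
\dot x=-\epsilon x+H(s)x,\qquad \dot s=\lambda(u-s).
\end{equation}
The constants $0<\epsilon<\lambda$ are fixed in Step~3. Both systems are incrementally stable with rate $\epsilon$. For \eqref{eq:exb}, this holds because $x$ stays bounded and the variation of $s$ decays with rate $\lambda$.

We will use
\[
\Pi_S:=\lim_{T\to\infty}e^{TA_S}=\begin{bmatrix}I&0\\S&0\end{bmatrix},\quad
e^{(\ln2)B_Q}=\begin{bmatrix}I/2&Q/2\\0&I\end{bmatrix}.
\]
The limit is uniform on $\Sigma=\{S:|S|_1=1\}$, a centrally symmetric sphere of dimension $kl-1$.

\emph{Step 2: A growth inequality.} For a linear map $A$, let $A^\wedge$ be its $k$th exterior power. Let $\omega_0=e_1\wedge\dots\wedge e_k$, and let $\ell(\omega)$ be the coefficient of $\omega_0$ in $\omega\in\Lambda^k\R^d$.

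The number $2^k\ell((e^{(\ln2)B_Q})^\wedge\omega)$ is the linear combination of the maximal minors of $[I\ \ Q]$ whose coefficients are the coordinates of $\omega$. Up to sign, these minors are the minors of $Q$ of all orders, including the empty minor $1$. They share no monomials, so they are linearly independent polynomials. Thus the combination vanishes for all $|Q|_1\le1$ only if $\omega=0$. We can therefore choose $Q_1,\dots,Q_r$ with $|Q_j|_1\le1$ such that
\[
\|\omega\|_*:=\max_{0\le j\le r}|\ell(G_j^\wedge\omega)|
\]
is a norm, where $G_0=I$ and $G_j=e^{(\ln2)B_{Q_j}}$. Let $j(\omega)$ be an index attaining the maximum.

We claim that there are $\theta>1$ and $\eta>0$ with the following property. If $S\in\Sigma$, $\|\Phi_\pm-\Pi_{\pm S}G_{j(\omega)}\|\le\eta$ and $\omega_\pm=\Phi_\pm^\wedge\omega$, then
\begin{equation}\label{eq:grow}
\Big\|\frac{\omega_++\omega_-}{2}\Big\|_*^2+\Big\|\frac{\omega_+-\omega_-}{2}\Big\|_*^2\ge\theta\|\omega\|_*^2.
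\end{equation}
To see this, put $v_S=\Pi_S^\wedge\omega_0$. The last $l$ columns of $\Pi_S$ vanish, so $\Pi_S^\wedge\omega'=\ell(\omega')v_S$ for all $\omega'$. Since $\ell(v_{\pm S})=1$, we have $\|(v_S+v_{-S})/2\|_*\ge1$. The entries of $S$ occur, with fixed signs, among the coordinates of $v_S$. By compactness, $\|(v_S-v_{-S})/2\|_*\ge\sigma$ on $\Sigma$ for some $\sigma>0$. So for $\Phi_\pm=\Pi_{\pm S}G_{j(\omega)}$, the left side of \eqref{eq:grow} is at least $(1+\sigma^2)\|\omega\|_*^2$. By homogeneity in $\omega$ and uniform continuity, \eqref{eq:grow} holds with $\theta=1+\sigma^2/2$ and small $\eta$.

\emph{Step 3: Test inputs.} We construct inputs $w_{j,S}$ on finite intervals $[0,T_j]$ that depend continuously in $L^1$ on $S\in\Sigma$. They map $x$ to $\Phi_{j,S}x$, where
\begin{equation}\label{eq:close}
\|\Phi_{j,S}-\Pi_SG_j\|\le\eta.
\end{equation}
In case (b) this is for $s(0)=0$, and also $s(T_j)=0$.

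For \eqref{eq:exa}, apply constant weights representing $B_{Q_j}$ for time $\ln2$, omitting this piece if $j=0$. Then apply, for time $T$, the weights representing $A_S$ that are given by the positive and negative parts of the entries of $S$. The result is $e^{-\epsilon T_j}e^{TA_S}G_j$. Choose $T$ large and then $\epsilon$ small, so that \eqref{eq:close} holds with $\eta/3$.

For \eqref{eq:exb}, replace each piece, of length $\tau$ and with weights $(u_i)$, by $\nu$ cycles. In each cycle the scalar input takes the value $i/q$ for time $u_i\tau/\nu$, for $i=1,\dots,q$. If $s$ were equal to $u$, the Lie--Trotter formula, which is uniform in the weights, would give \eqref{eq:close} with $2\eta/3$ for large $\nu$. Fix such a $\nu$. The actual $s$ stays in $[0,1]$ and satisfies $\int|s-u|\,dt\le2\nu q/\lambda$. If $s_1$ is its last value, append the constant input $-s_1/(e-1)$ for time $1/\lambda$. This returns $s$ to zero. For large $\lambda$, Gronwall's inequality gives \eqref{eq:close}. All switching times and values are continuous in $S$.

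\emph{Step 4: A tree of coinciding histories.} Consider a latent model with $N<kl$. We may assume $\Delta\le1$. In case (b), restrict $\iota$ to $\{s=0\}$ and keep only the $x$-components of $h$. This increases neither $\Delta$ nor $\kappa$.

For a concatenation $w$ of test inputs, let $\psi^w$ be the model's end-point map, let $P_w=D(\psi^w\circ\iota)(0)$, and let $\Phi_w$ be the corresponding product of the matrices $\Phi_{j,S}$. Call $(z,\zeta,\omega)$ a \emph{node} if
\[
\zeta=\sum_wb_wP_w^\wedge\omega_0,\quad
\omega=\sum_wb_w\Phi_w^\wedge\omega_0,\quad \sum_w|b_w|\le1,
\]
where the sums run over a nonempty finite family of concatenations with $\psi^w(\iota(0))=z$. Let $|\zeta|_z$ be the inner-product norm that $M(z)$ induces on $\Lambda^k\R^N$. The matrices $\Phi_w$ are uniformly bounded, and $\|Dh(z)P_w-\Phi_w\|\le\Delta$. Hence every node satisfies
\begin{equation}\label{eq:node}
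\|\omega\|_*\le C_1\big(\kappa_1^k|\zeta|_z+\Delta\big),
\end{equation}
with $C_1\ge1$ independent of the model.

Given a node, put $j=j(\omega)$. The map $S\mapsto\psi^{w_{j,S}}(z)$ is continuous from $\Sigma$ to $\R^N$, and $N\le\dim\Sigma$. By the Borsuk--Ulam theorem, it takes the same value $z'$ at some pair $S,-S$. Put
\[
\zeta_\pm=\big(D\psi^{w_{j,\pm S}}(z)\big)^\wedge\zeta,\qquad
\omega_\pm=\Phi_{j,\pm S}^\wedge\omega.
\]
The two triples
\[
\Big(z',\frac{\zeta_++\zeta_-}2,\frac{\omega_++\omega_-}2\Big),\quad
\Big(z',\frac{\zeta_+-\zeta_-}2,\frac{\omega_+-\omega_-}2\Big)
\]
are again nodes, which we call the children. Contraction gives $|\zeta_\pm|_{z'}\le|\zeta|_z$. Both vectors are based at the same point, so the parallelogram law yields
\begin{equation}\label{eq:par}
\Big|\frac{\zeta_++\zeta_-}2\Big|_{z'}^2+\Big|\frac{\zeta_+-\zeta_-}2\Big|_{z'}^2\le|\zeta|_z^2.
\end{equation}

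Start from the node of the empty input, for which $|\zeta|_z\le\kappa_0^k$ and $\|\omega_0\|_*\ge1$. By \eqref{eq:grow} and \eqref{eq:par}, the $2^i$ nodes of generation $i$ satisfy $\sum\|\omega\|_*^2\ge\theta^i$ and $\sum|\zeta|_z^2\le\kappa_0^{2k}$. With \eqref{eq:node} and Minkowski's inequality,
\[
\theta^{i/2}\le C_1\big(\kappa^k+2^{i/2}\Delta\big)\qquad\text{for all }i\ge0.
\]
Take the least $i$ with $\theta^{i/2}\ge2C_1(1+\kappa)^k$. Then
\[
\Delta\ge2^{-i/2}\ge\big(2\sqrt\theta\,C_1(1+\kappa)^k\big)^{-\ln2/\ln\theta},
\]
which is \eqref{eq:trade}.

Finally, a contracting augmentation of \eqref{eq:exa} is a latent model with $\Delta=0$, and all states reachable from the origin lie in $\{0\}\times\R^p$. The Borsuk--Ulam step then applies as soon as $p<kl$. Hence $p\ge kl$.
\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the worst-case cost of a certificate.

\begin{cor}
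Let $p(n)$ be the least integer such that every incrementally stable ICODE on $\R^n$ has a contracting augmentation on $\R^n$ with at most $p(n)$ extra states. Then
\[
\lfloor n^2/4\rfloor\le p(n)\le n(n+1)/2.
\]
\end{cor}

System \eqref{eq:exa} contracts in the $\ell_\infty$ norm with no extra states. The lower bound thus also gives a quadratic separation, in state dimension, between non-Euclidean and Riemannian contraction.

\section{Contraction in a Constant Metric}
The metric in Theorem~\ref{thm:upper} depends on the state, and its rate may be far below $a$. Both drawbacks disappear if the number of extra states may depend on the system.

\begin{thm}\label{thm:flat}
Let \eqref{eq:sys} be incrementally stable with rate $a$, let $0<c<a$, and let $X_0$ be a closed ball centered at the origin. Then \eqref{eq:sys} has an augmentation on $X_0$ that is contracting with rate $c$ in a constant metric and whose Jacobian is bounded on $\R^{n+p}\times U$. It is an ICODE if \eqref{eq:sys} is.

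Moreover, let all solutions from $X_0$ stay in $\{|x|\le R\}$, let $C$ be the constant in \eqref{eq:ies} for this $R$, and let $L\ge a$ bound $|f|/R$, $\|J\|$ and $R\|\partial J/\partial x\|$ on $\{|x|\le2R\}\times U$. Then one can take
\[
p\le C_0\big(n^2\Gamma+n\Gamma^8\big),\qquad \Gamma=\frac{CL}{a-c},
\]
where $C_0$ is an absolute constant.
\end{thm}

By Lemma~\ref{lem:basic}(b), the supremum of the rates that can be certified in this way on every ball is exactly the supremum of the true rates.

The construction is a cascade. A first chain computes a rough estimate $\hat x$ of the state. A second chain computes a moving frame from $\hat x$. In that frame the \emph{exact} error $x-\hat x$ obeys a Euclidean contraction, so it can be kept as one more block of states. Two technical lemmas are proved in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:flat}]
\emph{Step 1: Normalization.} Rescale $x$ so that $R=1$. Multiply $f$ by a fixed radial cutoff that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Solutions from points reachable from $X_0$ are unchanged, and so is $J$ along them. After multiplying $L$ by an absolute constant, we have $|f|,\|J\|,\|\partial J/\partial x\|\le L$ on $\R^n\times U$. Put
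\begin{gather*}
\gamma=\frac{a-c}4,\qquad b=c+2\gamma,\qquad \nu=6L,\\
\theta=\frac{\nu}{\nu+2\gamma},\qquad \Omega=\frac{2C^2}{1-\theta},\qquad \delta=\frac{\gamma}{2L\Omega}.
\end{gather*}
Then $\delta\le1$ and $CL\delta\le\gamma$. Below, $x(t)=\phi_t^u(x_0)$ with $x_0\in X_0$, and all bounds are uniform in $x_0$, $u$ and $t$.

\emph{Step 2: The estimate.} Consider the chain
\begin{equation}\label{eq:chain}
\begin{aligned}
\dot z_0&=-Lz_0,\\
\dot z_i&=f(z_i,u)+\lambda(z_{i-1}-z_i),\quad1\le i\le K,
\end{aligned}
\end{equation}
with $z_i(0)=x_0$ for all $i$. Lemma~\ref{lem:chain} in Appendix~A provides $K$ and $\lambda>2L$ such that $\hat x:=z_K$ satisfies $|\hat x-x|\le\delta$.

\emph{Step 3: The frame.} Let $\hat J=J(\hat x,u)$ and $A=\hat J+bI$. Then $\|A\|\le2L$ and $\|\hat J-J(x,u)\|\le L\delta$. By \eqref{eq:ies} and Gronwall's inequality, the transition matrix $\Psi$ of $A$ satisfies
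\[
\|\Psi(t,s)\|\le Ce^{-(a-CL\delta-b)(t-s)}\le Ce^{-\gamma(t-s)}.
\]
Introduce symmetric matrices $D_1,\dots,D_{K'}$ by
\begin{equation}\label{eq:D}
\dot D_i=AD_i+D_iA^\top+\nu(D_{i-1}-D_i),
\end{equation}
with $D_0\equiv I$, $D_1(0)=I$, and $D_i(0)=0$ for $i\ge2$. Put $G(t,s)=\Psi(t,s)\Psi(t,s)^\top$ and $\pi_i(s)=e^{-\nu s}(\nu s)^{i-1}/(i-1)!$. Variation of constants gives
\[
D_i(t)=\pi_i(t)G(t,0)+\int_0^t\nu\pi_i(s)G(t,t-s)\,ds.
\]
We have $e^{-4Ls}I\preceq G(t,t-s)\preceq C^2e^{-2\gamma s}I$. Also $\pi_i(t)e^{-2\gamma t}\le\theta^{i-1}$ and $\int_0^\infty\nu\pi_i(s)e^{-2\gamma s}ds=\theta^i$. Hence
\[
D_1\succeq\frac{\nu}{\nu+4L}I\succeq\frac12I,\qquad 0\preceq D_i\preceq2C^2\theta^{i-1}I.
\]
Let $K'$ be the least integer with $2C^2\theta^{K'-1}\le1$, and put $W=\sum_{i=1}^{K'}D_i$. Then
\begin{equation}\label{eq:W}
\tfrac12I\preceq W\preceq\Omega I,\qquad D_{K'}\preceq I.
\end{equation}
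Summing \eqref{eq:D} gives
\begin{equation}\label{eq:Wdot}
\dot W=\hat JW+W\hat J^\top+2bW+\nu(I-D_{K'}).
\end{equation}

\emph{Step 4: The exact error.} Put $\Theta=W^{-1/2}$ and $y=\Theta(x-\hat x)$. Then $y(0)=0$, $|y|\le\sqrt2\,\delta$, and
\begin{align}
\dot y&=\dot\Theta\Theta^{-1}y+\Theta\big(f(\hat x+\Theta^{-1}y,u)-\dot{\hat x}\big),\label{eq:y}\\
\dot x&=f(x,u)+3L\big(\hat x+\Theta^{-1}y-x\big).\label{eq:x}
\end{align}
The last bracket is zero along these trajectories. We read $\dot\Theta$ and $\dot{\hat x}$ as the functions of $(z,D,u)$ determined by \eqref{eq:chain} and \eqref{eq:D}. Then \eqref{eq:chain}, \eqref{eq:D}, \eqref{eq:y} and \eqref{eq:x} form a time-invariant cascade in the blocks
\[
z_0,\dots,z_K,\ D_1,\dots,D_{K'},\ y,\ x.
\]
It is smooth where $W\succ0$, and it is affine in $u$ if $f$ is.

We check the diagonal blocks of its Jacobian. For $z_i$ and $x$, the value of $\mu$ is at most $-L<-c$. For $D_i$, in the Frobenius norm, it is at most $4L-\nu=-2L$. The block for $y$ is
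\[
E+\Theta\big(J(\hat x+\Theta^{-1}y,u)-\hat J\big)\Theta^{-1},
\]
where $E=\dot\Theta\Theta^{-1}+\Theta\hat J\Theta^{-1}$. Differentiating $\Theta W\Theta=I$ and using \eqref{eq:Wdot}, we find
\begin{align*}
E+E^\top&=\Theta\big(\hat JW+W\hat J^\top-\dot W\big)\Theta\\
&=-2bI-\nu\Theta(I-D_{K'})\Theta\preceq-2bI.
\end{align*}
This holds for every $u\in U$ at every point satisfying \eqref{eq:W}. If also $|y|\le\sqrt2\,\delta$, the other term of the block has norm at most $2L\Omega\delta=\gamma$. So this block has $\mu\le-b+\gamma<-c$.

\emph{Step 5: Extension to the whole space.} Let $Z$ be the closure of the set of all values taken by the trajectories above. It is compact, and \eqref{eq:W} holds on it. Apply Lemma~\ref{lem:glue} in Appendix~B, with radius $\sqrt2\,\delta$ for the block $y$. We obtain a system with bounded Jacobian that is contracting with rate $c$ in a constant metric and agrees with the cascade on $Z$. By uniqueness of solutions, it has the same trajectories from our initial conditions.

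Replace $z_i$ by $z_i-x$ and $D_1$ by $D_1-I$, and list $x$ first. This affine change of coordinates keeps the metric constant and turns the initial condition into $(x_0,0)$.

Finally, $p=n(K+2)+K'n(n+1)/2$. Here $K'=O((L/\gamma)\ln(2C))=O(\Gamma)$. Since $1/\delta=O(\Gamma^2)$, Lemma~\ref{lem:chain} gives $K=O(\Gamma^7\ln^3(2\Gamma))=O(\Gamma^8)$.
\end{IEEEproof}

\section{Consequences for Learning}
Consider the models
\begin{equation}\label{eq:normal}
\dot z=-(c+\lambda)z+\lambda G(z,u),\qquad z(0)=Ex_0,
\end{equation}
with prediction $Pz$. Here $\lambda>0$, $E$ and $P$ are matrices, and $G$ is smooth and $1$-Lipschitz in $z$ for each $u\in U$. Every such model is contracting with rate $c$ in the metric $M=I$.

\begin{cor}\label{cor:learn}
Under the assumptions of Theorem~\ref{thm:flat}:

(a) Some model \eqref{eq:normal} satisfies $Pz(t)=\phi_t^u(x_0)$ for all $x_0\in X_0$, all inputs and all $t\ge0$.

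(b) If \eqref{eq:sys} is an ICODE, there are $N$, matrices $E,P$ and a closed ball $\mathcal B\subset\R^N$ containing $EX_0$ with the following property. For every $\varepsilon>0$ there is an ICODE $\dot z=\tilde F(z,u)$, whose $m+1$ vector fields are Softplus networks with one hidden layer and biases, such that $\mathcal B$ is forward invariant, $\mu(\partial\tilde F/\partial z)\le-c$ on $\mathcal B\times U$, and the solutions with $z(0)=Ex_0$ satisfy
\[
\sup_{x_0\in X_0}\ \sup_{u}\ \sup_{t\ge0}|Pz(t)-\phi_t^u(x_0)|\le\varepsilon.
\]
\end{cor}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:learn}]
Apply Theorem~\ref{thm:flat} with a rate $c'\in(c,a)$, and change coordinates linearly so that $M=I$. Let $F$ be the resulting vector field, and let $E$ and $P$ be the padding and the projection in these coordinates.

(a) Let $\Lambda$ bound $\|\partial F/\partial z+cI\|$, and put $G=z+(F+cz)/\lambda$. Then
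\[
\|\partial G/\partial z\|^2\le1-2(c'-c)/\lambda+\Lambda^2/\lambda^2,
\]
which is at most $1$ for large $\lambda$.

(b) We have $z^\top F(z,u)\le-c'|z|^2+|z|\max_U|F(0,u)|$. Choose $\mathcal B\supset EX_0$ centered at the origin so that this bound is negative on its boundary. Networks with one hidden layer and a smooth nonpolynomial activation approximate smooth functions in the $C^1$ norm on compact sets \cite[Theorem~4.1]{Pinkus}. So we can make $\tilde F(\cdot,u)$ $\eta$-close to $F(\cdot,u)$ in $C^1(\mathcal B)$, for all $u\in U$ at once. For small $\eta$, invariance and the bound on $\mu$ follow. The distance $e$ between the solutions of $F$ and $\tilde F$ satisfies $\dot e\le-c'e+\eta$ and $e(0)=0$. The prediction error is therefore at most $\|P\|\eta/c'$.
\end{IEEEproof}

\section{Conclusion}
After augmentation, both contraction tests of \cite{ICODE} characterize incremental exponential stability, for ICODEs and for general systems $\dot x=f(x,u)$. A state-dependent metric costs $\Theta(n^2)$ extra states in the worst case. On bounded sets of initial states, a constant metric suffices and loses arbitrarily little of the rate.

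\textbf{Limitations and Future Work}: The leading constant of $p(n)$ is only located between $1/4$ and $1/2$. We do not know whether a constant metric, or a nearly optimal rate, can be obtained with a number of states that depends on $n$ alone. The exponent of $\Gamma$ in Theorem~\ref{thm:flat} has not been optimized. The input set is compact throughout. The constructions use the true vector field, and the cost of finding such models from data remains open.

\section*{Appendix}

\subsection*{A. The estimating chain}
The chain \eqref{eq:chain} is a variant of the linear chain trick for delays \cite{Mac}. A signal passes through it in a nearly deterministic time, and follows $f$ on the way. We use the normalization of Step~1 in the proof of Theorem~\ref{thm:flat}.

\begin{lem}\label{lem:chain}
Let $0<\delta\le1$ with $CL\delta\le a$, and put $T=a^{-1}\ln(8C/\delta)$. There are $\lambda>2L$ and $K=O((CLT)^3/\delta^2)$ such that \eqref{eq:chain} satisfies $|z_K(t)-\phi_t^u(x_0)|\le\delta$ for all $x_0\in X_0$, all inputs and all $t\ge0$. Moreover, $|z_i(t)|\le2$ for all $i$.
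\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:chain}]
The point $z_0(t)$ stays in $X_0$. Since $f=0$ for $|x|\ge2$, induction on $i$ gives $|z_i|\le2$. Put $r=\delta/2$ and $\tau=r/(4CL)<T/2$, and choose
\[
K=\Big\lceil\frac{4T^2}{\tau^2}\Big(2CLT+\ln\frac{24C}{\delta}\Big)\Big\rceil,\qquad
\lambda=\frac{K}{T-\tau}.
\]
Then $\lambda\ge8CL$, and $K$ has the stated size.

Fix $t$ and let $t_0=\max(0,t-T)$. Let $\xi$ solve \eqref{eq:sys} on $[t_0,\infty)$ with $\xi(t_0)=z_0(t_0)$. If $t\le T$, then $\xi(t)=\phi_t^u(x_0)$. Otherwise $|\xi(t)-\phi_t^u(x_0)|\le2Ce^{-aT}=\delta/4$. It remains to prove $|z_K(t)-\xi(t)|\le3\delta/4$.

Let $\Phi$ be the transition matrix of $J(\xi,u)$, and define
\[
|v|_s=\sup_{s'\ge s}e^{a(s'-s)}|\Phi(s',s)v|.
\]
These norms satisfy $|v|\le|v|_s\le C|v|$ and $|\Phi(s',s)v|_{s'}\le e^{-a(s'-s)}|v|_s$. Put $e_i=z_i-\xi$ and $w_i(s)=(|e_i(s)|_s-r)_+$. For $i\ge1$,
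\[
\dot e_i=(J(\xi,u)-\lambda I)e_i+\lambda e_{i-1}+\rho_i,
\]
where $\rho_i$ is the Taylor remainder of $f$. As a function of $e_i$, it is $2L$-Lipschitz and bounded by $L|e_i|^2/2$. Hence
\[
|\rho_i|_s\le CLr^2/2+2CLw_i\le ar+2CLw_i.
\]
Apply variation of constants, take the norm $|\cdot|_s$, and subtract the identity
\[
r=e^{-(\lambda+a)(s-t_0)}r+\int_{t_0}^se^{-(\lambda+a)(s-\sigma)}(\lambda+a)r\,d\sigma.
\]
This gives
\begin{multline*}
w_i(s)\le e^{-\lambda(s-t_0)}w_i(t_0)\\
+\int_{t_0}^se^{-\lambda(s-\sigma)}\big(\lambda w_{i-1}(\sigma)+2CLw_i(\sigma)\big)\,d\sigma.
\end{multline*}
By Gronwall's inequality, $\bar w_i(s)=e^{-2CL(s-t_0)}w_i(s)$ satisfies the same inequality without the term containing $2CL$. Let $Y$ be a sum of $K$ independent exponential random variables with rate $\lambda$. Iterating over $i$ yields
\begin{multline*}
w_K(t)\le e^{2CLT}\Big(\mathbb E\big[w_0(t-Y);\,Y\le t-t_0\big]\\
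+\mathbb P(Y>t-t_0)\max_iw_i(t_0)\Big).
\end{multline*}

All $w_i$ are at most $3C$. Since $|e_0(s)|\le2L(s-t_0)$, we have $w_0=0$ on $[t_0,t_0+2\tau]$. So the first term involves only the event $Y<T-2\tau$. The second term vanishes if $t\le T$, because then all $e_i(t_0)$ are zero. Otherwise it involves only the event $Y>T$.

Now $\mathbb EY=T-\tau$. Chernoff's bound gives $\mathbb P(|Y/\mathbb EY-1|>\epsilon)\le2e^{-K\epsilon^2/4}$ for $0<\epsilon\le1$. Therefore
\[
w_K(t)\le6C\exp\Big(2CLT-\frac{K\tau^2}{4T^2}\Big)\le\frac\delta4,
\]
and $|e_K(t)|\le r+w_K(t)\le3\delta/4$.
\end{IEEEproof}

\subsection*{B. Extension of a contracting cascade}
That a cascade of contracting systems with bounded couplings is contracting is classical \cite{LS}. We need a version in which the hypotheses hold only on compact sets.

\begin{lem}\label{lem:glue}
Let $Z$ be a compact set of block vectors $\xi=(\xi_1,\dots,\xi_q)\in\R^N$, and let $r_i>0$ satisfy $|\xi_i|\le r_i$ on $Z$. Let $Z_i$ be the projection of $Z$ onto the first $i-1$ blocks. Suppose that $F_i(\xi_1,\dots,\xi_i,u)$ is smooth for $(\xi_1,\dots,\xi_i)$ near $Z_i\times\{|\xi_i|\le r_i\}$, and that $\mu(\partial F_i/\partial\xi_i)<-c$ on this set for all $u\in U$.

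Then some smooth $\tilde F$ agrees with $F$ on $Z\times U$, has bounded Jacobian on $\R^N\times U$, and is contracting with rate $c$ in a constant metric. It is affine in $u$ if $F$ is.
\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:glue}]
By compactness there are $b>c$, radii $r_i<r_i'<r_i''$ and open sets $O_i\supset Z_i$ such that $F_i$ is smooth and $\mu(\partial F_i/\partial\xi_i)\le-b$ on $O_i\times\{|\xi_i|<r_i''\}\times U$. Choose smooth cutoffs $\beta_i$ and $\chi_i$ with values in $[0,1]$. The function $\beta_i$ has compact support in $O_i$ and equals $1$ on $Z_i$, with $\beta_1=1$. The function $\chi_i$ has compact support in $\{|\xi_i|<r_i''\}$ and equals $1$ for $|\xi_i|\le r_i'$.

Let $V_i(\xi_i)=\varphi_i(|\xi_i|^2)$, where $\varphi_i$ is smooth and convex, vanishes on $(-\infty,r_i^2]$, and has slope $1$ on $[(r_i')^2,\infty)$. The Hessian of $V_i$ is bounded and positive semidefinite, and it equals $2I$ for $|\xi_i|\ge r_i'$. Put $N_i=\beta_i\chi_i\,(F_i+b\xi_i)$, extended by zero, and
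\[
\tilde F_i=-b\xi_i+N_i-\Lambda\nabla V_i,
\]
where $\Lambda$ bounds all $\|\partial N_i/\partial\xi_i\|$ on $\R^N\times U$. Then $\tilde F=F$ on $Z\times U$, the Jacobian is bounded, and affine dependence on $u$ is preserved.

For $|\xi_i|\le r_i'$ we have $\mu(\partial N_i/\partial\xi_i)\le0$. For $|\xi_i|\ge r_i'$ this term is dominated by $\Lambda\nabla^2V_i$. Hence $\mu(\partial\tilde F_i/\partial\xi_i)\le-b$ everywhere. The full Jacobian is block lower triangular. In the coordinates $\epsilon^i\xi_i$, its $(i,j)$ block is multiplied by $\epsilon^{i-j}$. For small $\epsilon$ it therefore has $\mu\le-c$.
\end{IEEEproof}

\end{document}
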